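# Onset of multiple Nash equilibria in nearly zero-sum random games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ bimatrix games whose cells carry independent pairs of Gaussian payoffs with correlation $\kappa$, and ask how far from the zero-sum point $\kappa=-1$ the Nash equilibrium stays unique. If $N(1+\kappa)\to\lambda<\infty$, we prove that the mean number of equilibria tends to $\operatorname{erfc}\sqrt{\lambda/2}+4\sinh(\lambda/2)/\sqrt{2\pi\lambda}$. For $\lambda=0$ the equilibrium is unique with probability tending to one. For every finite $\lambda>0$ the probability of several equilibria stays bounded away from zero, and it is of order $\lambda^{3/2}$ for small $\lambda$. We also find the limiting mean at every fixed $\kappa\neq0$ when one player keeps a fixed number $M\ge2$ of strategies while the other has $N\to\infty$. This limit decreases with $\kappa$ on $(0,1]$.

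---

A Nash equilibrium (NE) is most useful as a prediction when it is the only one. Generic two-player zero-sum games have this property. Exactly opposed interests are an idealisation, however, and large games with unrelated payoffs have exponentially many equilibria on average. How much common interest does a large game tolerate before further equilibria appear?

The ensemble of Berg and Weigt [1] makes this question precise. Players $X$ and $Y$ choose probability vectors $x$ and $y$ and receive $x^TAy$ and $x^TBy$. At a NE neither can gain by changing only their own vector. The pairs $(A_{ij},B_{ij})$ are independent centred Gaussians with unit variances and correlation $\kappa$. We write $\mathcal N$ for the number of NE and $\overline{\mathcal N}$ for its mean. Almost surely the game is non-degenerate. The two supports of a NE then have equal size, unused strategies are strictly worse, and $\mathcal N$ is odd [2].

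The annealed calculation of [1] and the replica calculation of [3] give an entropy that rises from zero at $\kappa=-1$ to a maximum at $\kappa=1$. Both work at fixed $\kappa$ and to exponential accuracy, so they do not resolve the loss of uniqueness. Rigorous results cover the mean number at $\kappa=0$ [4], pure equilibria [5], and Cauchy payoffs that are exactly opposed or exactly equal [6]. The fluctuations of the zero-sum game itself were determined recently [7,8]. Crossovers from one equilibrium to many have been calculated for random landscapes and random flows [9], and we take from that work the idea of studying the mean count in a scaling window.

In this Letter we show that further equilibria first appear when $1+\kappa$ is of order $1/N$. We calculate the limit of $\overline{\mathcal N}$ in this window (Theorem 1) and prove that multiple equilibria occur there with non-vanishing probability (Theorem 2). The effect comes from the absolute value of a Jacobian determinant, which we average exactly. The same average solves games in which one player has a fixed number of strategies (Theorem 3).

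Until we turn to those games, the matrices are $N\times N$ and $N(1+\kappa)\to\lambda\in[0,\infty)$. We may assume $\kappa>-1$. Put
$$C=-B,\qquad \rho=-\kappa,\qquad \sigma=\sqrt{1-\rho^2},\qquad \beta=\sqrt{2/\pi},$$
so that $N\sigma^2\to2\lambda$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\rho$ is the density of $(A_{ij},C_{ij})$. Positive constants $c,K$ do not depend on $N$.

We begin with an exact counting formula. Let a NE have supports $I,J$ of size $k=n+1$, and let $u,v$ be $x_I,y_J$ scaled to unit Euclidean length. The equilibrium conditions are
$$A_{IJ}v=t\mathbf 1,\qquad C_{IJ}^Tu=s\mathbf 1,\qquad z_i:=t-A_{iJ}v>0,\qquad z'_j:=u^TC_{Ij}-s>0 \tag{1}$$
for $i\notin I$ and $j\notin J$. Define
$$p=\mathbf 1\cdot u,\quad q=\mathbf 1\cdot v,\quad w=\mathbf 1-pu,\quad w'=\mathbf 1-qv,\quad a=tp,\quad b=sq,\quad m_\pm=\tfrac12(a\pm b).$$
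Then $1\le p,q\le\sqrt k$, $|w|^2=k-p^2$ and $|w'|^2=k-q^2$. Conditionally on the equalities in (1), in orthonormal bases starting with $u$ and $v$,
$$A_{IJ}=\begin{pmatrix}a&r^T\\ tw&A'\end{pmatrix},\qquad C_{IJ}=\begin{pmatrix}b&sw'^T\\ r'&C'\end{pmatrix},\qquad r=\rho sw'+\sigma g,\quad r'=\rho tw+\sigma g'. \tag{2}$$
Here $A',C'$ are $n\times n$ standard Gaussian matrices with correlation $\rho$, and $g,g'$ are independent standard Gaussian vectors. The Jacobian of the equalities has modulus $pq|\det\hat A\det\hat C|$, where
$$\hat A=A'-wr^T/p,\qquad \hat C=C'-r'w'^T/q.$$
Put $\mathcal D=E|\det\hat A\det\hat C|/n!$.

Let $\mu$ be the measure on pairs (game, NE) that assigns to each property the mean number of NE having it. We use the Kac–Rice formula [10]. It applies to a smooth Gaussian field $Z$ with as many components as parameters, non-degenerate one-point laws and non-degenerate zeros. The mean sum of a weight $f\ge0$ over the zeros is then $\int p_Z(0)\,E[f|\det DZ|\mid Z=0]$, where $p_Z$ is the one-point density. Hence $(k,u,v,t,s)$ has $\mu$-density
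$$\binom Nk^2[\Phi(t)\Phi(-s)]^{N-k}\,\frac{n!\,pq}{(2\pi)^n}\,e^{-(t^2|w|^2+s^2|w'|^2)/2}\,\varphi_\rho(a,b)\,\mathcal D, \tag{3}$$
with surface measure on the positive parts of the two unit spheres.

Let $\langle\cdot\rangle$ denote the average over independent uniform $u,v$ and an independent pair $(a,b)$ with density $\varphi_\rho$. Then
$$\overline{\mathcal N}=\sum_k\Pi_k\langle e^\Psi\mathcal D\rangle,\qquad \Pi_k=4^{-N}\binom Nk^2\,\frac{4\sqrt\pi\,\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}, \tag{4}$$
where
$$\Psi=(N-k)\ln[4\Phi(t)\Phi(-s)]-\tfrac12\left(t^2|w|^2+s^2|w'|^2\right).$$
By Stirling's formula, $\sum_k\Pi_k\to2$ and these weights concentrate exponentially at $k/N=1/2$.

The essential part of $\mathcal D$ is
$$D_n(\rho)=E|\det A'\det C'|=:n!\,\rho^nF_n(\rho),$$
with $F_n(1)=1$ and $F_0\equiv1$. This average also underlies the pair correlation of real generalised eigenvalues, found by Pfaffian methods in [11]. We give a direct derivation.

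The function $|\det|$ is homogeneous of degree $n$. Since $\det$ is harmonic, the Laplacian of $|\det|$ is $2|\nabla\det|^2\delta(\det)$. Gaussian integration by parts gives
$$nD_n-\rho D_n'=2E\left[\delta(\det A')\,|\nabla\det A'|^2\,|\det C'|\right].$$
The singular value decomposition shows that $2\delta(\det A')=\int_{S^{n-1}}\delta(A'e)\,de$ near matrices of rank $n-1$. Lower ranks have codimension at least four and do not contribute.

Rotate $e$ to the last basis vector. The last column of $A'$ then vanishes, and that of $C'$ is $\sigma$ times a standard Gaussian vector. Let $A_1,C_1$ consist of the other columns, and put $V(A_1)=\det(A_1^TA_1)^{1/2}$. We obtain
$$-n!\,\rho^{n+1}F_n'=\frac{2^{1-n/2}}{\Gamma(n/2)}\,\beta\sigma\,E[V(A_1)^2V(C_1)].$$
By the Cauchy–Binet formula,
$$E[V(A_1)^2\mid C_1]=\sum_{j=0}^{n-1}(n-j)!\,\rho^{2j}\sigma^{2(n-1-j)}e_j,$$
where $e_j$ is the sum of the principal $j\times j$ minors of $C_1^TC_1$.

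Gram–Schmidt orthogonalisation writes $V(C_1)$ as a product of independent chi variables $\chi_n\cdots\chi_2$, and the leading minor as $\chi_n^2\cdots\chi_{n-j+1}^2$. Since $E\chi_l^3=(l+1)E\chi_l$,
$$E[e_jV(C_1)]=\binom{n-1}j\frac{(n+1)!}{(n+1-j)!}\,2^{(n-1)/2}\,\Gamma\!\left(\tfrac{n+1}2\right).$$
Summing over $j$ with $1/(n+1-j)=\int_0^1\omega^{n-j}d\omega$ gives, for $n\ge1$,
$$-F_n'(\rho)=\frac{2(n+1)\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}\,\frac{\sigma}{\rho^{n+1}}\int_0^1\omega\,(\rho^2+\sigma^2\omega)^{n-1}d\omega. \tag{5}$$
If $n\to\infty$ and $n\sigma^2\to\lambda$, integration of (5) shows that $F_n(\rho)$ tends to
$$F(\lambda)=1+\int_0^\lambda\frac{e^{l/2}(l-1+e^{-l})}{\sqrt{2\pi}\;l^{3/2}}\,dl=\operatorname{erfc}\sqrt{\lambda/2}+\frac{4\sinh(\lambda/2)}{\sqrt{2\pi\lambda}}. \tag{6}$$

To pass from $D_n$ to $\mathcal D$, note that $\det\hat A-\det A'=-r^T\operatorname{adj}(A')w/p$ is uncorrelated with $\det A'$, and
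$$E(\det\hat A-\det A')^2=(n-1)!\,E|r|^2\,\frac{|w|^2}{p^2}\le n!\,(s^2+\sigma^2)\frac{|w|^2}{p^2}. \tag{7}$$
The analogous bound holds for $\hat C$. In particular $\mathcal D\le N(1+t^2+s^2)$.

Call $(k,u,v,t,s)$ *central* if each of
$$t,\qquad s,\qquad k/N-\tfrac12,\qquad p/\sqrt k-\beta,\qquad q/\sqrt k-\beta$$
has modulus at most $\epsilon_N$, where $\epsilon_N\to0$ sufficiently slowly. By (6) and (7), uniformly on the central region,
$$\mathcal D=e^{-\lambda/2}F(\lambda)+o(1). \tag{8}$$

We next show that the non-central region has $\mu$-mass $o(1)$. Since $e^\Psi\le4^N$, Gaussian tails in (4) allow us to assume $|a|,|b|\le2\sqrt N$. Define
$$\Lambda(a)=\int_0^\infty R^ne^{-R^2/2-aR}dR,\qquad W_k(u,t)=\binom Nk\Phi(t)^{N-k}\varphi(t)^k\Lambda(t\,\mathbf 1\cdot u).$$
Integrating a shifted Gaussian density over the positive orthant in polar coordinates gives a binomial probability,
$$\int W_k(u,t)\,du=\binom Nk\Phi(t)^{N-k}\Phi(-t)^k. \tag{9}$$
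In the double integral for $\Lambda(a)\Lambda(-b)$ substitute $\omega=RR'$ and $\tau=R'-R$, and put $T=\sqrt{\tau^2+4\omega}$. Restricting to $|\tau-m_+|\le1$ and $\omega\le2k$, where $T\le5\sqrt N$, we find
$$\Lambda(a)\Lambda(-b)=\iint\omega^ne^{-\omega-\tau^2/2+m_+\tau-m_-T}\,\frac{d\omega\,d\tau}T\ \ge\ \frac{c\,n!}{\sqrt N}\,e^{m_+^2/2-5\sqrt N|m_-|}.$$
On the other hand,
$$e^{(a^2+b^2)/2}\varphi_\rho(a,b)\le\sigma^{-1}\exp\left\{\frac{m_+^2}2-\frac{\rho(1+\rho)m_-^2}{\sigma^2}\right\}.$$
Since $N\sigma^2$ is bounded and $\rho\to1$, the density (3) is therefore at most
$$N^K\,\sigma^{-1}e^{-m_-^2/\sigma^2}\,W_k(u,t)\,W_k(v,-s). \tag{10}$$

In the present range $\ln W_k(v,-s)$ has $s$-derivative $O(N^{3/2})$. We may thus round $s$ in that factor to the grid $N^{-2}\mathbb Z$ at a bounded cost. We then integrate $\sigma^{-1}e^{-m_-^2/\sigma^2}$ over each grid cell, which gives $O(1)$, and apply (9) to $u$ and $v$. Fix $\epsilon>0$ and suppose $|t|+|s|>\epsilon$. There are two cases.

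- If $ts<0$, then $|m_-|\ge\epsilon/2$, and the cell integral is exponentially small.
- If $ts\ge0$, the binomial parameters $\Phi(-t)$ and $\Phi(s)$ lie on opposite sides of $1/2$, as in the zero-sum argument of [8]. They differ by at least $c(\epsilon)$, so the product of the two binomial probabilities is exponentially small for every $k$.

Hence $\mu(|t|+|s|>\epsilon)\to0$. Where $|t|+|s|\le\epsilon$, we have $\Psi\le\epsilon N$ because $\ln2\Phi(t)\le\beta t$. A fixed deviation of $k/N$, $p/\sqrt k$ or $q/\sqrt k$ has exponentially small weight under $\sum_k\Pi_k\langle\cdot\rangle$. Taking $\epsilon$ smaller than its exponential rate proves the claim.

On the central region we use $\ln2\Phi(t)=\beta t-\beta^2t^2/2+O(t^3)$ and $t-s=[m_+(q-p)+m_-(p+q)]/pq$. This gives
$$\Psi=(1+o(1))\sqrt{2N}\,m_-+(1+o(1))\frac{m_+(q-p)}\beta-(1+o(1))\frac{m_+^2+m_-^2}{\beta^2}. \tag{11}$$
Under $\langle\cdot\rangle$ the variables $\sqrt{2N}\,m_-$, $m_+$ and $q-p$ are independent. They converge to centred Gaussians with variances $\lambda$, $1$ and $2-3\beta^2$. The last limit follows from the central limit theorem on writing $p=\sum_i|g_i|/|g|$ for a standard Gaussian vector $g$.

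The $\ell_1$ norm is $\sqrt k$-Lipschitz, so concentration on the sphere [12] gives $\langle e^{\tau(q-p)}\rangle\le e^{\tau^2k/(k-2)}$ for all real $\tau$. Since $[(6/5)^2-6/5]/\beta^2<1/2$, it follows from (11) that
$$\langle e^{6\Psi/5};\ \text{central}\rangle\le K. \tag{12}$$
We may therefore pass to the limit:
$$\sum_k\Pi_k\langle e^\Psi;\ \text{central}\rangle\ \to\ 2\,e^{\lambda/2}\int\varphi(m)\,e^{-3m^2/2}dm=e^{\lambda/2}.$$
Combining this with (8), and using that $\mathcal N$ is odd, we have proved the first result.

**Theorem 1.** *For $N\times N$ Gaussian games with $N(1+\kappa)\to\lambda\in[0,\infty)$, and with $F$ given by (6),*
$$\overline{\mathcal N}\to F(\lambda),\qquad \limsup P(\mathcal N>1)\le\tfrac12\left(F(\lambda)-1\right).$$
*In particular, if $\lambda=0$ the NE is unique with probability tending to one.*

The crossover function behaves as $1+\lambda^{3/2}/(3\sqrt{2\pi})$ for small $\lambda$ and as $\sqrt{2/(\pi\lambda)}\,e^{\lambda/2}$ for large $\lambda$. It can be written $F(x^2)=\sqrt{8\pi}\,e^{x^2/2}R_2(x)/x$, where $R_2$ is the bulk pair correlation function of the real eigenvalues of a real Ginibre matrix [13]. As a check, the weights above give $k$ the variance $N/8$ and the payoff $a/pq$ the standard deviation $\pi/(2N)$ in their Gaussian limits. Both agree with the zero-sum values in [8].

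A mean greater than one could be produced by rare games with very many equilibria. We now show that multiple equilibria occur with non-vanishing probability when $\lambda>0$. We start from a game with a unique NE and apply a perturbation too small to change the ensemble. It brings an unused row and an unused column so close to being played that admitting both gives another NE.

Call the $N$ positive numbers $v_j$ ($j\in J$) and $z_i$ ($i\notin I$) the *margins* of a NE on the $A$ side. Add a bonus $N^{-3/2}H_i$ to each row payoff $A_{iJ}v$, and readjust $v$ at fixed $\mathbf 1\cdot v$ so that the rows in $I$ are tied again. The margins are multiplied by the components of $\mathbf 1+\mathcal LH$, for a linear map $\mathcal L$. Suppose an unused column $j$ also receives weight $\omega N^{-3/2}$, with the total weight and the ties preserved. The factors then become $\mathbf 1+\mathcal LH+\omega f$ for some vector $f$. On the $C$ side, the margins $u_i,z_j'$ and an unused row $i$ define $\mathcal L'$ and $f'$ in the same way.

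Write $\|\cdot\|$ for the Hilbert–Schmidt norm. A central NE is *$K$-soft* if there are an unused row $i$ and an unused column $j$ such that

- (a) $\|\mathcal L\|\le K$ and $|f|\le K$;
- (b) some $H_0$ with $|H_0|\le K$ has $(\mathcal LH_0)_i=-1$, while all other components of $\mathcal LH_0$ have modulus at most $1/4$;
- (c) $f_i\le-\sqrt\lambda/K$;

and the same three conditions hold for $\mathcal L',f'$ with $j$ in place of $i$.

Perturb the game to
$$A+N^{-2}h\mathbf 1^T,\qquad C+N^{-2}\mathbf 1h'^T,$$
where $h,h'$ are independent of the game and have independent $N(0,(20K)^{-2})$ components. Given $h,h'$, this translates the Gaussian ensemble. The squared length of the translation, measured with the inverse covariance, is at most $N^{-3}(|h|^2+|h'|^2)/(1-\rho)$, which has mean $O(1/N)$. The law of the game therefore changes by $o(1)$ in total variation.

At a $K$-soft NE the perturbation corresponds to $H=qN^{-1/2}h$, where $qN^{-1/2}\in[1/2,1]$. Decompose $H=\tau H_0+H_1$ orthogonally. By (a), $|\mathcal LH_1|\le1/10$ with probability at least $3/4$. Since $1/K\le|H_0|\le K$, the independent Gaussian $\tau$ has density at least $c(K)$ on $[0,2]$. Hence, with probability at least $c(K)\sqrt\lambda$, the factor of margin $i$ lies in $(0,\sqrt\lambda/(4K^2))$ and all other factors exceed $1/2$.

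In that case (a) and (c) give an $\omega\in(0,1/(4K))$ that brings margin $i$ to zero and leaves all the others positive. The same happens independently on the $C$ side. The perturbed game then has one NE on $(I,J)$ and another on $(I\cup\{i\},J\cup\{j\})$. On games with a unique NE the measure $\mu$ is ordinary probability, so
$$P(\mathcal N>1)\ \ge\ c(K)\,\lambda\;\mu(K\text{-soft},\ \mathcal N=1)-o(1). \tag{13}$$

It remains to show that soft equilibria are common. Below, $O_P$ and $o_P$ refer to the finite measure $\mu$. As $N\to\infty$, the constants in the $O_P$ bounds are uniform for $\lambda$ in a bounded interval.

Condition on the supports and on a central $(k,u,v,t,s)$. The block (2) is weighted by $|\det\hat A\det\hat C|$. By (7) and (12), replacing this weight by $|\det A'\det C'|$ changes $\mu$ by $o(1)$ in total variation. After this replacement $(A',C')$ is independent of $r,r'$, and its law is invariant under rotations of $u^\perp$ and of $v^\perp$. The unused rows and columns are independent of the block, with
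$$A_{iJ}=(t-z_i)v+\xi_i,\qquad C_{Ij}=(s+z_j')u+\zeta_j.$$
Here $\xi_i\in v^\perp$ and $\zeta_j\in u^\perp$ are independent standard Gaussian vectors, and the slacks $z_i,z_j'$ are independent truncated Gaussians. The vectors $C_{iJ}$ and $A_{Ij}$ equal $\rho A_{iJ}$ and $\rho C_{Ij}$ plus independent noise of variance $\sigma^2$. The entries in $I^c\times J^c$ keep their original law.

Let $\operatorname{sv}_d$ denote the $d$th smallest singular value. For each fixed $d$ we claim that
$$\|A'^{-1}\|=O_P(\sqrt N),\qquad \operatorname{sv}_d(A')=O_P(N^{-1/2}), \tag{14}$$
and likewise for $C'$. By the Cauchy–Schwarz inequality it suffices to prove this under the weight $(\det A')^2/n!$. The first bound follows from $E\|\operatorname{adj}A'\|^2=n\cdot n!$.

For the second bound, the Wishart density shows that the weighted matrix has the singular values of an $n\times(n+2)$ Gaussian matrix. By interlacing, its $\operatorname{sv}_d$ is at most $\operatorname{sv}_{d+2}$ of a square Gaussian matrix of size $n+2$. Szarek's theorem [14] now gives the claim. It states that a standard Gaussian matrix of size $m$ has $\operatorname{sv}_l\le Kl/\sqrt m$ with probability at least $1-Ke^{-cl^2}$, for $l\le m/2$.

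Define $\mathcal R:v^\perp\to\mathbb R^N$ by
$$\mathcal Re=\frac1N\Big((e_j/v_j)_{j\in J},\ (-\xi_i\cdot e/z_i)_{i\notin I}\Big).$$
The sum of the inverse squares of $N$ variables with bounded densities is $O_P(N^2)$. Thus $\sum z_i^{-2}=O_P(N^2)$. The same fact gives $\sum v_j^{-2}=O_P(N^3)$ for uniform $v$, and hence also under $\mu$ by (12). It follows that $\|\mathcal R\|=O_P(\sqrt N)$, and so
$$|\mathcal Re|=O_P(1)\quad\text{for a uniform unit vector } e\in v^\perp \text{ independent of }\mathcal R. \tag{15}$$

To compute $\mathcal L$, first solve the tie equations with $\Delta v\perp v$. With $\bar H$ the projection of $H_I$ onto $u^\perp$, the solution is
$$\Delta v=A'^{-1}(\Delta t\,w-N^{-3/2}\bar H),\qquad \Delta t=N^{-3/2}\,\frac{u\cdot H_I-r^TA'^{-1}\bar H}{p-r^TA'^{-1}w},$$
$$\Delta z_i=\Delta t-\xi_i\cdot\Delta v-N^{-3/2}H_i.$$
Take $H$ to be an independent standard Gaussian vector, which suffices for estimating Hilbert–Schmidt norms. By rotation invariance and (14), both terms containing $r$ are $O_P(|r|)=o_P(\sqrt N)$. Hence $\Delta t=o_P(N^{-3/2})$.

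Three contributions to $\mathcal LH$ are now negligible. The vector $\Delta t\,A'^{-1}w$ has length $o_P(1/N)$ and contributes $o_P(1)$, by (15) applied to the direction of $A'^{-1}w$. The terms $\Delta t-N^{-3/2}H_i$ contribute $O_P(N^{-1/2})$. Restoring $\mathbf 1\cdot v$ by subtracting a multiple of $v$ changes each factor by the same amount $O_P(1/N)$. Up to an operator of norm $o_P(1)$, therefore,
$$\mathcal LH=-N^{-1/2}\,\mathcal RA'^{-1}\bar H. \tag{16}$$
By (14) and (15), $\|\mathcal L\|=O_P(1)$. The same argument applies on the $C$ side.

Let $j$ be the unused column of smallest slack. Let $i$ be one of the $L$ unused rows of smallest slack, with $L$ fixed. Then $Nz_i$, $Nz'_j$ and their reciprocals are $O_P(1)$. We have $f=\mathcal LA_{\cdot j}+o(1)$, the error coming from the fixed total weight. The column $A_{\cdot j}$ is independent of $\mathcal L$ and has a bounded second-moment matrix. This proves (a) for large $K$, outside a set of arbitrarily small mass. Together with (16) it also gives
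$$f_i=\frac{\xi_i\cdot\alpha}{Nz_i}+o_P(1),\qquad f_j'=-\frac{\xi_i\cdot\gamma}{Nz_j'}+o_P(1),\qquad \alpha=\frac{A'^{-1}\zeta_j}{\sqrt N},\quad \gamma=\frac{C'^{-1}\zeta_j}{\sqrt N}. \tag{17}$$

For (b), let $\xi$ be the projection of $\xi_i$ onto the span of the $d$ lowest right singular vectors of $A'$. Its squared length is $\chi_d^2$, and its direction is uniform and independent of the other rows of $\mathcal R$. Set
$$e_0=Nz_i\,\xi/|\xi|^2,\qquad H_0=-\sqrt N\,A'e_0,$$
with $H_0$ extended by zero outside $I$. By (14), $|H_0|=O_P(1)$ for fixed $d$. By (16), $\mathcal LH_0=\mathcal Re_0+o_P(1)$. The $i$th component of $\mathcal Re_0$ is $-1$, and by (15) the others have norm $O_P(d^{-1/2})$. Choose $d$ large, then $K$ large, and rescale $H_0$ slightly. This proves (b) outside a set of arbitrarily small mass. The $C$ side is identical.

By (17), condition (c) requires $\xi_i$ to lie in the wedge $\xi_i\cdot\alpha<0<\xi_i\cdot\gamma$. Its opening is the angle $\theta$ between $\alpha$ and $\gamma$, which vanishes in a zero-sum game. The bound (14) with $d=1$ shows that $1/|\alpha|$ and $1/|\gamma|$ are $O_P(1)$.

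To bound $\theta$, write $C'=\rho A'+\sigma G$, and let $Q$ project $u^\perp$ orthogonally to $\zeta_j$. Then $QA'\alpha=QC'\gamma=0$. Let $C''$ be the restriction of $QC'$ to $\alpha^\perp$. Splitting $\gamma$ along and orthogonally to $\alpha$ gives
$$\sigma\cos\theta\;QG\alpha/|\alpha|=-\sin\theta\;C''e$$
for a unit vector $e$. Under the weight $(\det A')^2$, and given $A'$ and $\zeta_j$, the vector $QG\alpha/|\alpha|$ is standard Gaussian and independent of $C''$. Let $g_1$ be its component along the lowest left singular vector of $C''$. Then $1/|g_1|=O_P(1)$, and by Cauchy–Schwarz this holds under $\mu$ as well. Since $\operatorname{sv}_1(C'')\le\operatorname{sv}_2(C')$, we obtain
$$|\tan\theta|\ge\frac{\sigma|g_1|}{\operatorname{sv}_2(C')},\qquad\text{and hence}\qquad \frac{\sqrt\lambda}{\sin\theta}=O_P(1). \tag{18}$$

Call row $i$ *favourable* if the projection of $\xi_i$ onto the plane of $\alpha,\gamma$ has length at least one and points into the middle third of the wedge. Given $\alpha$ and $\gamma$, rows are favourable independently, each with probability $e^{-1/2}\theta/(6\pi)$. A favourable row satisfies
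$$\xi_i\cdot\alpha\le-|\alpha|\sin(\theta/3),\qquad \xi_i\cdot\gamma\ge|\gamma|\sin(\theta/3).$$
By (17) and (18), this gives (c) on both sides for large $K$, outside a set of arbitrarily small mass.

For fixed $\lambda>0$, take $L$ so large that one of the $L$ rows is favourable outside a set of small mass. Then choose $d$ and $K$ so that $\mu(\text{not }K\text{-soft})\le1/4$ for large $N$. Inequality (13) becomes
$$P(\mathcal N>1)\ge c(K)\lambda\left[\tfrac34-P(\mathcal N>1)\right]-o(1),$$
so $P(\mathcal N>1)$ stays bounded away from zero.

For $\lambda\le1$ we need constants independent of $\lambda$. Take $L=1$, and resample the direction of the planar projection of $\xi_i$ uniformly from the middle third of the wedge. This adds a vector $\eta$ of length $O_P(1)$ to $A_{iJ}$, and adds $\rho\eta$ to $C_{iJ}$. The estimates above survive this change:

- Only the $i$th components of $\mathcal LH$ and $f$ change, by $-\eta\cdot\Delta v/z_i$ with the corresponding $\Delta v$. The vector $f'$ changes by $\rho\mathcal L'\eta$. Thus (a) and (17) remain valid with the new $\xi_i$.
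- For the original $H_0$, the component $(\mathcal LH_0)_i$ changes by $O_P(d^{-1/2})$. Rescaling restores (b).

The planar projection has length at least one with probability $e^{-1/2}>1/2$. Hence, with absolute constants $K$ and $c$, there is a set of mass at least $1/2$ on which $\theta\ge c\sqrt\lambda$ and the resampled NE is $K$-soft. The resampling conditions on an event of probability $\theta/(6\pi)$, so $\mu(K\text{-soft})\ge c\sqrt\lambda$ for large $N$.

On the other hand, oddness gives $\mu(\mathcal N>1)\le\frac32(\overline{\mathcal N}-1)$, whose limit is $O(\lambda^{3/2})$ by Theorem 1. For small $\lambda$ most of the soft mass therefore has $\mathcal N=1$, and (13) completes the proof of the second result.

**Theorem 2.** *For $N\times N$ Gaussian games with $N(1+\kappa)\to\lambda\in(0,\infty)$, we have $\liminf P(\mathcal N\ge3)>0$. Moreover, there are absolute constants $c,\lambda_0>0$ such that for $\lambda\le\lambda_0$*
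$$c\,\lambda^{3/2}\le\liminf P(\mathcal N\ge3)\le\limsup P(\mathcal N\ge3)\le\lambda^{3/2}.$$

The functions $F_n$ at finite $n$ also count equilibria, in a different limiting case. Let player $X$ have a fixed number $M$ of strategies, let $Y$ have $N\to\infty$, and fix $\kappa\ne0$. Apply the Kac–Rice formula only to the equation $B_{IJ}^Tu=s\mathbf 1$. Conditionally, the columns of $B_{IJ}$ are $su+b_j$, with $b_j$ standard Gaussian in $u^\perp$. Those of $A_{IJ}$ are $\kappa su+a_j$, where $a_j=\kappa b_j+\sqrt{1-\kappa^2}\,g_j$ and the $g_j$ are independent standard Gaussian vectors. The mean number of NE with support size $k=n+1$ is
$$\binom Mk\binom Nk\int ds\,\varphi(s)^k\Phi(s)^{N-k}\int du\;E\left[n!\operatorname{vol}(\operatorname{conv}b_j)\,\mathbf 1_{\mathcal E}\right]. \tag{19}$$
Here $\mathcal E$ is the event that some mixture of the $k$ columns ties the rows in $I$ and leaves the other rows below them. The range $s\le1$ contributes an exponentially small amount.

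Now let $Q$ be the projection onto $\mathbf 1^\perp$. A tying mixture exists exactly when $\xi=-\kappa sQu$ lies in $\operatorname{conv}(Qa_j)$. Its payoff is $\kappa sp/k$ plus a term bounded in probability, and the payoffs of the unused rows are bounded in probability. As $s\to\infty$, the condition on unused rows therefore becomes automatic for $\kappa>0$. For $\kappa<0$ it excludes every $k<M$.

Change variables by $du=(|\kappa|s)^{-n}(\sqrt k/p)\,d\xi$. The expectation in (19) is at most $Ke^{-c|\xi|^2}$. At fixed $\xi$ we have $u\to\mathbf 1/\sqrt k$ as $s\to\infty$, so $b_j$ and $Qa_j$ become standard Gaussian vectors in $\mathbf 1^\perp$ with correlation $\kappa$. For the surviving values of $k$, dominated convergence shows that $s^n$ times the $u$-integral is bounded and tends to
$$|\kappa|^{-n}\,n!\,E\left[\operatorname{vol}(\operatorname{conv}b_j)\operatorname{vol}(\operatorname{conv}Qa_j)\right]=\frac{k\,D_n(|\kappa|)}{n!\,|\kappa|^n}=k\,F_n(|\kappa|).$$
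The first equality follows by writing each volume as a $k\times k$ determinant with a column of ones, and rotating that column to $\sqrt k$ times a basis vector.

Finally, substitute $\omega=N\Phi(-s)$ and use $\varphi(s)\sim s\Phi(-s)$. This gives
$$\binom Nk\int_1^\infty\varphi(s)^k\Phi(s)^{N-k}s^{-n}ds\to\frac1{k!}\int_0^\infty\omega^ne^{-\omega}d\omega=\frac1k,$$
with the mass moving to $s=\infty$. We have proved the third result.

**Theorem 3.** *For $M\times N$ Gaussian games with $M$ and $\kappa\neq0$ fixed, and with $F_n$ determined by (5) and $F_n(1)=1$,*
$$\lim_{N\to\infty}\overline{\mathcal N}=\begin{cases}F_{M-1}(-\kappa),&-1\le\kappa<0,\\[4pt] \displaystyle\sum_{k=1}^M\binom MkF_{k-1}(\kappa),&0<\kappa\le1.\end{cases}$$

For example,
$$F_1(\rho)=\frac2\pi\left(\frac{\sqrt{1-\rho^2}}\rho+\arcsin\rho\right),\qquad F_2(\rho)=1+\frac{(1-\rho^2)^{3/2}}{2\rho^2}.$$
For $M\ge2$ the limit diverges like $|\kappa|^{1-M}$ as $\kappa\to0$, consistent with the growth $(\ln N)^{(M-1)/2}$ found at $\kappa=0$ in [4]. By (5) it is strictly decreasing for $\kappa>0$. It ends at $2^M-1$, the largest number possible in a non-degenerate game with identical payoffs [15]. The rise with $\kappa$ reported in [1] for square games is thus reversed, for positive $\kappa$, when one player has far more strategies than the other.

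In conclusion, a large square Gaussian game keeps a unique equilibrium with high probability while $1+\kappa\ll1/N$, and no longer does so when $N(1+\kappa)$ tends to a positive constant. The mean number of equilibria in this window is the explicit function (6). We have not proved that $\mathcal N$ has a limiting distribution in the window, nor that the probability of uniqueness tends to zero when $N(1+\kappa)\to\infty$. We expect both to hold. The growth of $F$ also suggests that the annealed entropy leaves the zero-sum point as $(1+\kappa)/2$, which would require an exchange of limits not justified here.

**References**

[1] J. Berg and M. Weigt, Europhys. Lett. **48**, 129 (1999).

[2] C. E. Lemke and J. T. Howson, J. SIAM **12**, 413 (1964).

[3] J. Berg, Phys. Rev. E **61**, 2327 (2000).

[4] A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005).

[5] Y. Rinott and M. Scarsini, Games Econ. Behav. **33**, 274 (2000).

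[6] D. P. Roberts, Int. J. Game Theory **34**, 167 (2006).

[7] R. Cosson and L. Massoulié, *The value of random zero-sum games*, arXiv:2601.07759.

[8] H. Zhou, *Equilibrium fluctuations and exact ties in random matrix games*, arXiv:2611.38719.

[9] Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. **154**, 466 (2014); Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **113**, 6827 (2016).

[10] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.

[11] P. J. Forrester and A. Mays, *Pfaffian point process for the Gaussian real generalised eigenvalue problem*, arXiv:0910.2531.

[12] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[13] A. Borodin and C. D. Sinclair, Commun. Math. Phys. **291**, 177 (2009).

[14] S. J. Szarek, J. Complexity **7**, 131 (1991).

[15] T. Quint and M. Shubik, Econ. Lett. **77**, 323 (2002).
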